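# The Kalman-Bucy-Koopman Filter Under White Noise: A Sharp Threshold for the Output Projection Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman-Bucy-Koopman (KBK) filter approximates the Mortensen estimator by replacing the output map with a combination of principal Koopman eigenfunctions. Its known error bound needs a bounded measurement residual, and so excludes white noise. This paper treats white noise on a fixed horizon, for systems with global eigenfunction coordinates in which the process noise is additive and nondegenerate. Let the projection error have size $\delta\le1$ and concave modulus of continuity $\omega\le\delta$, and put
$$\Gamma=\int_0^\infty \omega(r)^{4/3}\,r^{-5/3}\,dr .$$
If $\Gamma<\infty$, the Mortensen problem has a white-noise limit. The expected error in the optimal cost and the mean squared error in the estimate are then $O(\Gamma+\delta^{2/3})$. For the cost, this is the worst-case order once $\Gamma/\delta^{2/3}$ is large. If $\Gamma=\infty$, an arbitrarily small error with modulus $\omega$ can draw the Mortensen estimate to any prescribed ball, almost surely, as the sampling is refined. In contrast, under detectability, the KBK Gaussian stays within expected relative entropy $O(\delta^2)$ of the exact posterior for all time, with no continuity assumption on the error.

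## I. Introduction

The minimum-energy estimator of Mortensen [2] selects the trajectory that explains the measurements at least cost. Its value function solves a Hamilton–Jacobi (HJ) equation, and approximating that equation remains an active subject [5]. Vaidya [1] showed that, for a suitable process-noise weight, the equation reduces to Riccati equations when the output lies in the span of the principal Koopman eigenfunctions. This is the KBK filter. For other outputs, [1] bounds the distance to the Mortensen estimator using the supremum of the projection error and the supremum of the residual $y-h(x)$.

The measurement noise in [1] is white, so the second supremum is infinite. We therefore ask: *under white noise, in what sense must the projection error be small for the KBK filter to approximate the Mortensen estimator?*

Trajectory estimators usually accommodate white noise through integration by parts, which needs a differentiable output [3], [4]. The corresponding HJ equations are stochastically forced. For smooth forcing, Cardaliaguet and Seeger [6] proved scale-invariant Hölder estimates. Seeger [7] identified the scaling at which a small, rapidly oscillating forcing has a macroscopic effect. The single-scale effect described next is the one in [7]. We are not aware of an earlier necessary and sufficient condition on the modulus of continuity, or of two-sided bounds for general moduli.

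The mechanism is that the minimizing trajectory can use the projection error to fit the noise. Heuristically, suppose the error has a ripple of height $b$ and wavelength $r$. A path that shifts by $r$ every $\tau$ time units gains about $b/\sqrt\tau$ and pays about $r^2/\tau^2$. The best net gain is $b^{4/3}r^{-2/3}$, and summing over dyadic wavelengths gives $\Gamma$. The main work is to prove that the scales add in exactly this way. Our arguments adapt ideas from Talagrand's chaining on ellipsoids [8] and from grid matching [9], where the same exponent arises.

The contributions are as follows. We prove an error bound of order $\Gamma+\delta^{2/3}$, and a lower bound for the optimal cost that matches it when $\Gamma/\delta^{2/3}$ is large. We show that $\Gamma<\infty$ is necessary and sufficient for every error with modulus $\omega$ to admit a white-noise limit. No bound in terms of $\delta$ alone holds, even for smooth errors. We then show that the exact posterior has no such sensitivity. Finally, for linear outputs and small bounded nonlinearities, we show that the path-integral eigenfunctions of a saddle pass the test when the spectral spread is below $2$, and can fail it at every spread above $2$.

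## II. Preliminaries and Notations

**Notations:** We write $|v|_M^2=v^\top Mv$. The norm of $L^2(0,1)$ is $\|\cdot\|$, and $H=H^1([0,1];\mathbb R^n)$ has norm $\|\zeta\|_H^2=\|\zeta\|^2+\|\dot\zeta\|^2$. The operator $P_N$ averages over the dyadic intervals of length $2^{-N}$. For a continuous path $U$, the piecewise affine interpolant on this grid is $U^N$.

Positive constants $c,c'$ depend only on the model $(\Lambda,R,C,\Sigma,m_0)$ below, unless stated otherwise. The symbol $\Xi$ denotes a nonnegative random variable, each moment of which is bounded by such a constant. It never depends on $N$ or on a candidate path. These symbols may change from line to line.

### A. The KBK Filter

Consider $\dot x=f(x)$ on $\mathbb R^n$, with flow $s_t$ and output map $h:\mathbb R^n\to\mathbb R^p$.

**Assumption 1.** The eigenfunctions form a homeomorphism $\Phi$ of $\mathbb R^n$ with $\Phi\circ s_t=e^{\Lambda t}\Phi$. With $g=h\circ\Phi^{-1}$, the state $Z_t=\Phi(x_t)$ and the record $Y$ satisfy
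$$dZ=\Lambda Z\,dt+R^{1/2}dB,\qquad dY=g(Z)\,dt+dW,\qquad Y_0=0 .$$
Here $Z_0\sim\mathcal N(m_0,\Sigma)$ and the standard Brownian motions $B,W$ are independent, and $R,\Sigma\succ0$.

This is the noise model encoded by the HJ equation of [1], with the measurement covariance normalized to $I$. Fix a matrix $C$, which [1] obtains by least squares, and define the *projection error*
$$\Delta(z)=g(z)-Cz .$$
In terms of $S=P^{-1}$ and $m=-P^{-1}s$, the KBK equations of [1] read
$$dm=\Lambda m\,dt+SC^\top(dY-Cm\,dt),\qquad \dot S=\Lambda S+S\Lambda^\top+R-SC^\top CS,\qquad S_0=\Sigma .$$
The KBK estimate is $\Phi^{-1}(m_t)$. We measure all errors in the coordinates $z$.

### B. Mortensen Estimation from Sampled Records

We take the horizon to be $[0,1]$ and give the estimator the averaged measurements $\dot Y^N$. After subtracting the path-independent term $\frac12\|\dot Y^N\|^2$, the cost is
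$$\mathcal J_N(\zeta)=\tfrac12|\zeta(0)-m_0|^2_{\Sigma^{-1}}+\int_0^1\Big(\tfrac12|\dot\zeta-\Lambda\zeta|^2_{R^{-1}}+\tfrac12|g(\zeta)|^2-g(\zeta)\cdot\dot Y^N\Big)dt .\tag{1}$$
Let $V_N(z)=\min\{\mathcal J_N(\zeta):\zeta\in H,\ \zeta(1)=z\}$. A *Mortensen estimate* $\hat z_N$ is any minimizer of $V_N$. For bounded continuous $\Delta$, the minima exist by the direct method.

Replacing $g(\zeta)$ by $C\zeta$ in (1), with the same record, defines $\mathcal J_N^\Phi$ and $V_N^\Phi$. Since
$$\int_0^1C\zeta\cdot\dot Y^Ndt=C\zeta(1)\cdot Y_1-\int_0^1C\dot\zeta\cdot Y^Ndt,\tag{2}$$
these have limits $\mathcal J^\Phi$ and $V^\Phi$ as $N\to\infty$. Let $\zeta^*$ minimize $\mathcal J^\Phi$. Then
$$\mathcal J^\Phi(\zeta^*+\xi)=\mathcal J^\Phi(\zeta^*)+q(\xi),\qquad c\|\xi\|_H^2\le q(\xi)\le c'\|\xi\|_H^2,\tag{3}$$
for a deterministic quadratic form $q$. The Riccati solution in [1] gives $\zeta^*(1)=m_1$ and
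$$V^\Phi(z)=\min V^\Phi+\tfrac12|z-m_1|^2_{S_1^{-1}}.\tag{4}$$

The two costs are related by
$$\mathcal J_N=\mathcal J_N^\Phi-X_N+\mathcal R_N,\qquad X_N(\zeta)=\int_0^1\Delta(\zeta)\cdot\dot W^Ndt,\tag{5}$$
where $\mathcal R_N(\zeta)=\int_0^1\Delta(\zeta)\cdot\big(C\zeta+\frac12\Delta(\zeta)-P_N[g(Z)]\big)dt$. If $|\Delta|\le\delta$, then $\mathcal R_N$ converges uniformly to a limit $\mathcal R$, and
$$|\mathcal R_N(\zeta)|\le\Xi\,\delta\,(1+\delta+\|\zeta\|).\tag{6}$$
Only $X_N$ is difficult. The direct bound $|X_N|\le\delta\|\dot W^N\|$ is of order $\delta2^{N/2}$.

### C. Gaussian Inequalities

We use three known facts.

**(G1)** For deterministic $u\in L^2$, the martingale $\int u\cdot\dot W^Ndt$ converges almost surely to $\int u\cdot dW$. Its absolute value exceeds $\lambda\|u\|$ for some $N$ with probability at most $2e^{-\lambda^2/2}$.

**(G2)** The variance of the maximum of finitely many jointly Gaussian variables is at most the largest of their variances.

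**(G3)** [8, Prop. 2.4.9] There is an absolute constant $L\ge1$ with the following property. Let $(G_t)$ be a centered Gaussian process, with $d(s,t)^2=E(G_s-G_t)^2$. Let $t_1,\dots,t_\nu$ have mutual distances at least $a$, and let $T_i$ be a nonempty finite set within distance $b$ of $t_i$. Then
$$E\max_{\cup_iT_i}G\ \ge\ (a/L-Lb)\sqrt{\log\nu}+\min_iE\max_{T_i}G .$$

## III. Error of the KBK Filter Under White Noise

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $0<\delta:=\sup\omega<\infty$. Let $\mathcal H_\omega$ be the class of maps $\Delta$ satisfying
$$|\Delta(z)|\le\delta,\qquad|\Delta(z)-\Delta(z')|\le\omega(|z-z'|).$$
Define
$$\Gamma=\int_0^\infty\frac{\omega(r)^{4/3}}{r^{5/3}}\,dr,\qquad a_k=2^{k/2}\omega(2^{-k}).$$
Since $\omega(r)\le\omega(2r)\le2\omega(r)$, the quantities $\Gamma$ and $\sum_{k\in\mathbb Z}a_k^{4/3}$ agree up to absolute factors. Their finiteness is the condition that defines the Besov space $B^{1/2}_{\infty,4/3}$.

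This section has four results. Theorem 1 gives the white-noise limit and the error bound when $\Gamma<\infty$. Theorem 2 gives the lower bound. Theorem 3 describes the failure when $\Gamma=\infty$. Theorem 4 compares the KBK filter with the exact posterior. Assumption 1 holds throughout.

### A. White-Noise Limit and Error Bound

**Theorem 1.** *Let $\Gamma<\infty$ and $\Delta\in\mathcal H_\omega$.*

*(i) Almost surely, $V_N$ converges locally uniformly to a finite function $V$. This function attains its minimum, and the distance from $\hat z_N$ to its set of minimizers tends to zero.*

*(ii) If $\delta\le1$, then for all $z\in\mathbb R^n$ and $\theta\in(0,1)$,*
$$|V(z)-V^\Phi(z)|\le\tfrac\theta2|z-m_1|^2_{S_1^{-1}}+\theta^{-1}\,\Xi\,(\Gamma+\delta^{2/3}).\tag{7}$$
*Every minimizer $\hat z$ of $V$ satisfies*
$$|\min V-\min V^\Phi|+|\hat z-m_1|^2\le\Xi\,(\Gamma+\delta^{2/3}).\tag{8}$$

The proof rests on a bound for $X_N$ that holds for all paths simultaneously. Let $E_0=\{0\}$. For $j\ge1$, let $E_j\subset H$ consist of the paths that are affine on each dyadic interval of length $2^{-j}$. Write $\rho_j(\zeta)$ for the $L^2$ distance from $\zeta$ to $E_j$.

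Poincaré's inequality on each interval gives, for $j\ge1$,
$$2^j\rho_j(\zeta)\le\|\dot\zeta-P_j\dot\zeta\|,\qquad 2^j\rho_j(\zeta)\le\sum_{i\ge j}2^{j-i}\|(P_{i+1}-P_i)\dot\zeta\|.\tag{9}$$
The second bound uses $\zeta-\zeta^j=\sum_{i\ge j}(\zeta^{i+1}-\zeta^i)$. With Young's convolution inequality, it yields $\sum_{j\ge0}4^j\rho_j(\zeta)^2\le4\|\zeta\|_H^2$. For an integer $\ell\ge0$, define the energy at fine scales by
$$\mathcal E_\ell(\zeta)=4^{-\ell}+\sum_{j\ge0}\min(1,4^{j-\ell})\,4^j\rho_j(\zeta)^2 .$$

**Lemma 1.** *Let $\Gamma<\infty$ and $\Delta\in\mathcal H_\omega$. Almost surely, $X_N$ converges to a limit $X$ uniformly on bounded subsets of $H$. For all $N,\ell\ge0$ and $\zeta\in H$,*
$$|X_N(\zeta)|\le\Xi\Big[\delta\big(2^{\ell/2}+\|\zeta\|\big)+\Gamma^{3/4}\,\mathcal E_\ell(\zeta)^{1/4}\Big].\tag{10}$$

*Proof.* We construct a countable family of approximating paths, control the noise on that family, and then approximate an arbitrary path.

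*Step 1: the family.* Let $\mathcal N_j$ be a $\frac14$-net in the $L^2$ ball of radius $2$ in $E_j$, with at most $17^{\dim E_j}$ points. For each integer $\mu\ge0$, build a tree with root $(0,2^\mu)$. A node $(v,r)$ at depth $j$ has children $(v',r')$, where
$$v'\in v+r\mathcal N_{j+1},\qquad r'\in\{r,\ r/2,\ r/4\}.$$
Each tree has at most $e^{c2^j}$ edges leaving depth $j$.

The inequality $\omega(s)\le(1+s/r)\omega(r)$ gives $\|\Delta(v')-\Delta(v)\|\le3\omega(r)$. Apply (G1) at level $\lambda\sqrt{2^j+\mu}$ on every edge. The failure probabilities sum to at most $ce^{-\lambda^2/4}$ for large $\lambda$. Hence, on all edges of all trees,
$$\sup_N|X_N(v')-X_N(v)|\le\Xi\sqrt{2^j+\mu}\;\omega(r).\tag{11}$$
Also $|X_N(0)|\le\delta|W_1|$.

*Step 2: the branch of a path.* Given $\zeta$, take the least $\mu\ge0$ with $2^\mu\ge\|\zeta\|$, and start from $(v_0,r_0)=(0,2^\mu)$. Let $r_{j+1}$ be the smallest of $r_j,r_j/2,r_j/4$ that is at least $\rho_{j+1}(\zeta)$. Such a choice exists because $r_j\ge\rho_j\ge\rho_{j+1}$.

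We can maintain $\|\zeta-v_j\|\le2r_j$. Indeed, the $L^2$ projection of $\zeta$ on $E_{j+1}$ is then within $2r_j$ of $v_j$. Some child $v_{j+1}$ is within $r_j/4\le r_{j+1}$ of that projection, and hence within $2r_{j+1}$ of $\zeta$.

We have $r_0\le\max(1,2\rho_0)$ and $r_{j+1}\le\max(r_j/4,2\rho_{j+1})$. Therefore $r_j^2\le16^{-j}+4\sum_{i\le j}16^{i-j}\rho_i^2$, and
$$\sum_{j\ge\ell}4^jr_j^2\le6\,\mathcal E_\ell(\zeta).\tag{12}$$
In particular $v_j\to\zeta$ in $L^2$. Each $X_N$ is continuous on $L^2$, so $X_N(\zeta)-X_N(0)$ is the sum of the increments along the branch.

*Step 3: summation.* Since $\mu\le2\|\zeta\|$, the increments with $2^j<\mu$ contribute at most $\Xi\delta\|\zeta\|$. The other increments with $j<\ell$ contribute at most $\Xi\delta2^{\ell/2}$.

Group the indices $j\ge\ell$ by the value $r_j=2^{-k}$, and let $j(k)$ be the last index in a nonempty group. The sum of $2^{j/2}\omega(r_j)$ over that group is at most $4a_k(2^{j(k)}r_{j(k)})^{1/2}$. The indices $j(k)$ are distinct, so Hölder's inequality gives
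$$\sum_{j\ge\ell}2^{j/2}\omega(r_j)\le4\Big(\sum_{k:\,2^{-k}\le r_\ell}a_k^{4/3}\Big)^{3/4}\Big(\sum_{j\ge\ell}4^jr_j^2\Big)^{1/4}.\tag{13}$$
Together with (12), this proves (10).

*Step 4: convergence.* On a bounded subset of $H$, the number $\mu$ is bounded and $r_\ell=O(2^{-\ell})$. By (11) and (13), $\sup_N|X_N(\zeta)-X_N(v_\ell)|\to0$ uniformly on that subset as $\ell\to\infty$. For fixed $\ell$, only finitely many deterministic paths $v_\ell$ occur, and $X_N$ converges at each by (G1). ∎

*Proof of Theorem 1.* By (2), (5) and Lemma 1, $\mathcal J_N$ converges to $\mathcal J=\mathcal J^\Phi-X+\mathcal R$ uniformly on bounded subsets of $H$. Hence $\mathcal J$ is sequentially weakly lower semicontinuous. By (6), and (10) with $\ell=0$, the functionals are coercive uniformly in $N$. All the relevant minimizations therefore take place in a common bounded set, and (i) follows.

For (ii), we first show that $\zeta^*$ has little energy at fine scales. By (2) and (3), $\|\zeta^*\|_H\le\Xi$. With $\psi=R^{-1}(\dot\zeta^*-\Lambda\zeta^*)$, the Euler–Lagrange equation is
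$$\frac d{dt}(\psi+C^\top Y)=C^\top C\zeta^*-\Lambda^\top\psi .$$
Consequently $\|\dot\zeta^*+RC^\top W\|_H\le\Xi$. Each moment of $2^j\|W-P_jW\|^2$ is bounded uniformly in $j$. By (9), the same holds for $8^j\rho_j(\zeta^*)^2$.

Choose $\ell$ with $2^{-\ell}\le\delta^{2/3}<2^{1-\ell}$. Minkowski's inequality gives $\mathcal E_\ell(\zeta^*)\le\Xi2^{-\ell}$, and so
$$\mathcal E_\ell(\zeta^*+\xi)\le\Xi\delta^{2/3}+8\|\xi\|_H^2 .$$
Now (6), (10) and Young's inequality give
$$\begin{aligned}|\mathcal J-\mathcal J^\Phi|(\zeta^*+\xi)&\le\Xi\Big[\delta^{2/3}+\delta\|\xi\|_H+\Gamma^{3/4}\delta^{1/6}+\Gamma^{3/4}\|\xi\|_H^{1/2}\Big]\\&\le\theta\,q(\xi)+\theta^{-1}\Xi\,(\Gamma+\delta^{2/3}).\end{aligned}$$
Minimizing subject to $\xi(1)=z-m_1$, and using (3) and (4), proves (7). To obtain (8), take $\theta=\frac12$ and use $V(\hat z)\le V(m_1)$. ∎

### B. Lower Bound for the Optimal Cost

**Theorem 2.** *Let $\Gamma<\infty$ and $\delta\le1$. There is a trigonometric polynomial $\Delta\in\mathcal H_\omega$ such that*
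$$E\big[\min V^\Phi-\min V\big]\ge c\,\Gamma-c'\delta^{2/3}.$$

The next lemma constructs errors on which a path can profit from many scales at once. Put $b_k=\omega(2^{-k})$, and let $w$ be the first component of $W$.

**Lemma 2.** *Suppose $\sup_ka_k<\infty$. There is a set $\mathcal K$ of nonnegative integers with $\sum_{k\in\mathcal K}a_k^{4/3}\ge c\sum_{k\ge0}a_k^{4/3}$ for which the following holds. Given a nonempty $\mathcal L\subset\mathcal K$ with least element $k_0$, define*
$$D(u)=\sum_{k\in\mathcal L}b_k\sin(2^ku).$$

*(a) We have $|D|\le2b_{k_0}$ and $|D(u)-D(v)|\le6\,\omega(|u-v|)$.*

*(b) Let $I\subset[0,1]$ be an interval, $u:I\to\mathbb R$ a deterministic continuous function, $\theta>0$ and $K<\infty$. There is a finite set $\mathcal T\subset H_0^1(I)$, whose elements satisfy $|\xi|\le10\cdot2^{-k_0}$, such that*
$$E\max_{\xi\in\mathcal T}\Big[\int_ID(u+\xi)\,dw-\theta\int_I\dot\xi^2dt\Big]\ge c_1\sum_{k\in\mathcal L,\ k\le K}a_k^{4/3}-c_2\delta .$$
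*The positive constants $c_1,c_2$ depend only on $\theta$ and $|I|$.*

*Proof. Step 1: selection of scales.* Call $k\ge0$ *dominant* if $a_i\le2^{|i-k|/4}a_k$ for all $i\ge0$. For each $i$, the maximum of $2^{-|i-k|/4}a_k$ over $k\ge0$ is attained and is at least $a_i$. Any maximizer is dominant, by the triangle inequality. Summing a geometric series shows that the dominant indices carry a fixed fraction of $\sum_{i\ge0}a_i^{4/3}$.

Choose an integer $M$ such that
$$\eta:=\sum_{s\ge1}2^{-sM/4}\le\frac1{128L^2}.$$
Let $\mathcal K$ consist of the dominant indices in a residue class modulo $M$ that carries the largest sum. For $k\in\mathcal K$, dominance gives
$$\sum_{i\in\mathcal K,\ i>k}b_i\le\eta b_k,\qquad\sum_{i\in\mathcal K,\ i<k}2^ib_i\le\eta2^kb_k.\tag{14}$$

The bound on $|D|$ follows. With $r=|u-v|$, concavity of $\omega$ and (14) also give
$$|D(u)-D(v)|\le r\sum_{k\in\mathcal L,\ 2^kr\le1}2^kb_k+2\sum_{k\in\mathcal L,\ 2^kr>1}b_k\le3(1+\eta)\,\omega(r).$$
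This proves (a). Moreover, for $k\in\mathcal L$ and $|u-v|\le\pi2^{-k}$,
$$\big|D(u)-D(v)-b_k(\sin2^ku-\sin2^kv)\big|\le6\eta b_k.\tag{15}$$

*Step 2: a tree of paths.* Fix $\epsilon\in(0,1)$. Call $k\in\mathcal L$ *active* if $k\le K$ and $\epsilon2^ka_k^{2/3}\ge1$. For active $k$, let $n_k$ be the power of two with
$$n_k\le\epsilon2^ka_k^{2/3}<2n_k .$$
If $k<k'$ are active, dominance gives $2^{k'}a_{k'}^{2/3}\ge2^{5M/6}\,2^ka_k^{2/3}$. Hence $n_{k'}\ge4n_k$.

Start from $\xi=0$ and process the active indices in increasing order. At index $k$, divide $I$ into $n_k$ equal blocks. Let $\varphi_i$ be the continuous function that vanishes off block $i$, equals $1$ on its middle half, and is affine on its outer quarters.

Given the current path $\xi$, choose $\vartheta_i\in\{0,\pi/2\}$ so that $\sin^2(2^k(u+\xi)+\vartheta_i)$ has mean at least $\frac12$ on the middle half of block $i$. The children of $\xi$ are
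$$\xi+2^{-k}\sum_{i=1}^{n_k}(\vartheta_i+\pi\sigma_i)\varphi_i .$$
Here $\sigma$ ranges over at least $e^{n_k/8}$ binary words with mutual Hamming distances at least $n_k/4$. Such words exist by the Gilbert–Varshamov bound. Let $\mathcal T$ be the set of leaves. They satisfy $|\xi|\le3\pi2^{-k_0}$.

The derivative of an earlier increment is constant on each later block, and the derivative of the later increment has mean zero there. These derivatives are therefore orthogonal, and every leaf satisfies
$$\int_I\dot\xi^2dt\le\frac{180}{|I|}\sum_{k\text{ active}}4^{-k}n_k^2\le\frac{180\,\epsilon^2}{|I|}\sum_{k\text{ active}}a_k^{4/3}.\tag{16}$$

*Step 3: the gain.* The process $G_\xi=\int_ID(u+\xi)\,dw$ has distance $d(\xi,\xi')=\|D(u+\xi)-D(u+\xi')\|_{L^2(I)}$.

For two siblings at index $k$, the $k$th sine has opposite signs on the middle halves of at least $n_k/4$ blocks. By the choice of $\vartheta_i$ and (15), their distance is at least
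$$(\tfrac12-6\eta)\,b_k\sqrt{|I|}\ge\tfrac14b_k\sqrt{|I|}.$$
A descendant of either sibling differs from it pointwise by at most $10\cdot2^{-k-M}$. By (15), its distance from that sibling is at most $16\eta b_k\sqrt{|I|}$.

Apply (G3) at every node, working from the leaves to the root. This gives
$$E\max_{\mathcal T}G\ge\frac1{8L}\sum_{k\text{ active}}b_k\sqrt{|I|\,n_k/8}\ge\frac{\sqrt{\epsilon|I|}}{32L}\sum_{k\text{ active}}a_k^{4/3}.$$
For small $\epsilon$, depending only on $\theta$ and $|I|$, the penalty from (16) is at most half this gain.

Finally, an inactive $k\in\mathcal L$ with $k\le K$ satisfies $a_k^{4/3}\le\min(\epsilon^{-2}4^{-k},\delta^{4/3}2^{2k/3})$. Splitting at $2^k=\delta^{-1/2}$ shows that these terms sum to at most $c\epsilon^{-2}\delta$. This proves (b). ∎

*Proof of Theorem 2.* Take a finite $\mathcal L\subset\mathcal K$ that carries half of $\sum_{\mathcal K}a_k^{4/3}$, and set $\Delta(z)=\frac16D(z_1)e_1$. By Lemma 2(a), $\Delta\in\mathcal H_\omega$.

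Lemma 2(b) cannot be applied around $\zeta^*$, because $\zeta^*$ depends on $W$. Choose $\ell$ as in the proof of Theorem 1, and let $\bar\zeta$ minimize $\mathcal J^\Phi$ for the record $Y-W+W^\ell$. By (2) and (3), $\|\bar\zeta-\zeta^*\|_H\le c\|W-W^\ell\|$. Hence $E\,q(\bar\zeta-\zeta^*)\le c\delta^{2/3}$.

Let $U$ be a further independent Brownian motion. Then $\widetilde W=W-W^\ell+U^\ell$ is a Brownian motion independent of $(Z,W^\ell)$, and so of $\bar\zeta$. Let $\widetilde X$ be the functional of Lemma 1 built from $\widetilde W$. We have
$$E\sup_\zeta|X(\zeta)-\widetilde X(\zeta)|\le\delta\,E\|\dot W^\ell-\dot U^\ell\|\le c\delta^{2/3}.$$

For $\zeta=\bar\zeta+\xi e_1$, with $\xi\in H_0^1(0,1)$ and $|\xi|\le10$, equations (3) and (5) give
$$\min V^\Phi-\min V\ge X(\zeta)-2q(\xi e_1)-2q(\bar\zeta-\zeta^*)-\mathcal R(\zeta).$$
Here $q(\xi e_1)\le c\|\dot\xi\|^2$ and $|\mathcal R(\zeta)|\le\Xi\delta$. Replace $X$ by $\widetilde X$ and take the supremum over $\xi$. Then condition on $\bar\zeta$ and apply Lemma 2(b), with $u$ the first component of $\bar\zeta$. The theorem follows because $\sum_{k<0}a_k^{4/3}\le c\delta^{4/3}$. ∎

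### C. Capture of the Mortensen Estimate

**Theorem 3.** *Let $\Gamma=\infty$. Let $\mathcal B$ be any closed ball of positive radius, and let $\varepsilon>0$.*

*(i) There is $\Delta\in\mathcal H_\omega$, supported in $\mathcal B$ and bounded by $\varepsilon$, such that almost surely, for every choice of Mortensen estimates,*
$$\min V_N\to-\infty,\qquad\operatorname{dist}(\hat z_N,\mathcal B)\to0 .$$

*(ii) There is a $C^\infty$ map $\Delta\in\mathcal H_\omega$, supported in $\mathcal B$ and bounded by $\varepsilon$, such that with probability at least $1-\varepsilon$,*
$$\limsup_N\,\min V_N\le-1/\varepsilon,\qquad\limsup_N\,\operatorname{dist}(\hat z_N,\mathcal B)\le\varepsilon .$$

*Proof.* Replace $\omega$ by $\min(\omega(r),\sqrt r,1)$. This replaces $a_k$ by $\min(a_k,1)$ for $k\ge0$, so $\sum_{\mathcal K}a_k^{4/3}$ still diverges. In this proof, constants may also depend on $\mathcal B$.

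*Step 1: the error.* Let $z^\circ$ be the center of $\mathcal B$. Choose a smooth $\chi:\mathbb R^n\to[0,1]$, supported in $\mathcal B$ and equal to $1$ near $z^\circ$. Take $k_0\in\mathcal K$ so large that $2^{k_0}\ge\operatorname{Lip}\chi$, $b_{k_0}\le\varepsilon$, and $\chi=1$ within distance $10\cdot2^{-k_0}$ of $z^\circ$.

For $k_0\le K\le\infty$, let $D_K$ be the series of Lemma 2 with $\mathcal L=\mathcal K\cap[k_0,K]$, and put
$$\Delta(z)=\tfrac18\chi(z)D_K(z_1)e_1 .$$
Lemma 2(a) and the inequality $\min(1,2^{k_0}r)b_{k_0}\le\omega(r)$ show that $\Delta\in\mathcal H_\omega$ and $|\Delta|\le\varepsilon$. It is smooth when $K<\infty$. All moment bounds below are uniform in $K$.

*Step 2: the reward inside the ball.* Fix $\tau\in(0,\frac12)$ and $I=[1-\tau,1]$. Let $\mathcal J_{N,I}$ be the integral in (1) restricted to $I$, and define
$$A_K=\liminf_N\ \sup_{\xi\in H_0^1(I)}\big[-\mathcal J_{N,I}(z^\circ+\xi e_1)\big].$$
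For deterministic $\xi$ with $|\xi|\le10\cdot2^{-k_0}$, integration by parts and (G1) give
$$-\lim_N\mathcal J_{N,I}(z^\circ+\xi e_1)\ge\tfrac18\Big[\int_ID_K(z_1^\circ+\xi)\,dw-\theta\int_I\dot\xi^2dt\Big]-\Xi$$
for a constant $\theta$. Maximize the bracket over the sets $\mathcal T$ of Lemma 2(b). The mean tends to infinity as more scales are used, while the variance is at most $4$ by (G2). Thus $A_K\to\infty$ in probability as $K\to\infty$, and $A_\infty=\infty$ almost surely.

A path resting at $z^\circ$ until time $1-\tau$ shows that
$$\limsup_N\,\min V_N\le\Xi-A_K.\tag{17}$$

*Step 3: the last visit.* Let $\hat\zeta$ minimize $\mathcal J_N$. Let $t_*$ be its last time in $\mathcal B$, with $t_*=0$ if there is no visit. After $t_*$, the error $\Delta$ vanishes near the path.

The first variation of $\mathcal J_N^\Phi$ therefore vanishes along perturbations supported in $(t_*,1]$. By density and convexity, $\hat\zeta$ minimizes the linear-quadratic cost on $[t_*,1]$ from the initial point $\hat\zeta(t_*)$. If there is no visit, it minimizes $\mathcal J_N^\Phi$ itself. In either case, comparison with a constant path and integration by parts give
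$$\sup_{[t_*,1]}|\hat\zeta|+\|\dot{\hat\zeta}\|_{L^2(t_*,1)}\le\Xi_1:=c\big(1+\sup_{[0,1]}|Y|\big).\tag{18}$$
Hence $t_*\ge1-2\tau$ implies $\operatorname{dist}(\hat\zeta(1),\mathcal B)\le\Xi_1\sqrt{2\tau}$.

Suppose instead that $t_*<1-2\tau$. Replace the path after time $1-2\tau$ by three pieces:

1. For time $\tau/2$, move at constant speed outside the interior of $\mathcal B$ to an endpoint of the diameter parallel to $e_1$. A route of length at most $c\,\Xi_1$ exists by (18).
2. For time $\tau/2$, move straight to $z^\circ$.
3. On $I$, follow $z^\circ+\xi e_1$.

The error $\Delta$ vanishes on the discarded piece and on the first new piece. The second piece is one of two deterministic paths, so (G1) controls its noise term. The absolute costs of these three pieces thus sum to at most a variable $\Xi_2$ that does not depend on $N$, and whose moment bounds may depend on $\tau$.

Optimality now forces $\sup_\xi[-\mathcal J_{N,I}(z^\circ+\xi e_1)]\le\Xi_2$. On the event $A_K>\Xi_2$, this is impossible for large $N$. On that event, therefore,
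$$\limsup_N\,\operatorname{dist}(\hat z_N,\mathcal B)\le\Xi_1\sqrt{2\tau}.\tag{19}$$
For (i), take $K=\infty$ in (17) and (19), and let $\tau\to0$ along a sequence. For (ii), first choose $\tau$ small and then choose $K$ finite and large. ∎

**Remark 1.** By Theorems 1 and 3, every $\Delta\in\mathcal H_\omega$ has a finite white-noise value function if and only if $\Gamma<\infty$. This characterizes classes of errors. An individual error in a class with $\Gamma=\infty$ may still be harmless.

**Remark 2.** The ball in Theorem 3 may be arbitrarily far away, whereas the moments of $m_1$ are bounded uniformly over $|\Delta|\le1$. Thus $\sup|\Delta|$ cannot control the distance between the two estimates uniformly in $N$, even for smooth errors. The effect does require fast sampling, since $X_N$ is small when $\delta2^{N/2}$ is small.

**Remark 3.** The proofs above use only that $Z$ is independent of $W$ and that $\|Z\|$ has finite moments. They also cover records generated by additive process noise in the original coordinates, whenever these two properties hold.

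### D. Relation to the Posterior Density

In [1], the KBK value function is also used to approximate the posterior. In the coordinates $z$, the resulting law is $\mathcal N(m_t,S_t)$. We now show that this approximation needs no continuity of the error.

The proof combines the relative entropy method of Clark, Ocone and Coumarbatch [10] with Gross's inequality [11]. The latter is used in [12] for the stability of correctly specified linear filters. Finite-horizon bounds for nearly linear discrete-time models appear in [13].

Let $\pi_t$ be the conditional law of $Z_t$ given $Y_{[0,t]}$. Let $\kappa_t$ be the largest number with $R\succeq\kappa_tS_t$.

**Theorem 4.** *Let $\Delta$ be Borel with at most polynomial growth. For all $t\ge0$,*
$$E\,\mathrm{KL}\big(\pi_t\,\|\,\mathcal N(m_t,S_t)\big)\le\frac12\int_0^te^{-\int_s^t\kappa_u\,du}\,E|\Delta(Z_s)|^2ds.\tag{20}$$
*If $(\Lambda,C)$ is detectable, then $\kappa_*=\inf_t\kappa_t>0$. If also $|\Delta|\le\delta$, the right side is at most $\delta^2/(2\kappa_*)$, and*
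$$\sup_{t\ge0}E\,\big|E[Z_t\mid Y_{[0,t]}]-m_t\big|^2_{S_t^{-1}}\le\delta^2/\kappa_* .$$

*Proof.* Divide $[0,t]$ into steps of length $\tau$, with $t_i=i\tau$. Consider the discrete observations
$$y_i=\tau g(Z_{t_i})+W_{t_i}-W_{t_{i-1}} .$$
Let $\pi_s^\tau$ be their exact filter. Let $\gamma_s^\tau=\mathcal N(m_s^\tau,S_s^\tau)$ be the Kalman filter designed for $\Delta=0$ and driven by the same data. Define $\kappa_s^\tau$ from $S_s^\tau$.

Between observations, both laws solve the same linear Fokker–Planck equation. Entropy dissipation and the Gaussian logarithmic Sobolev inequality give
$$\frac d{ds}\mathrm{KL}(\pi_s^\tau\|\gamma_s^\tau)=-\frac12\int\Big|\nabla\log\frac{d\pi_s^\tau}{d\gamma_s^\tau}\Big|_R^2d\pi_s^\tau\le-\kappa_s^\tau\,\mathrm{KL}(\pi_s^\tau\|\gamma_s^\tau).$$

At an observation time, condition on the earlier data and write $\pi,\gamma$ for the predicted laws. The two joint laws of the state and the new observation have relative entropy
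$$\mathrm{KL}(\pi\|\gamma)+\frac\tau2\int|\Delta|^2d\pi .$$
By the chain rule, this is at least the expected relative entropy of the updated laws. Iterating gives
$$E\,\mathrm{KL}(\pi_t^\tau\|\gamma_t^\tau)\le\frac\tau2\sum_ie^{-\int_{t_i}^t\kappa_u^\tau\,du}\,E|\Delta(Z_{t_i})|^2.\tag{21}$$

Now let $\tau\to0$. The densities of $Z_s$, $s\le t$, are dominated by a multiple of one Gaussian density. Approximating $\Delta$ by compactly supported continuous functions shows that $s\mapsto\Delta(Z_s)$ is continuous in mean square. Hence the interpolated partial sums $\mathsf Y^\tau$ of the $y_i$ converge uniformly to $Y$ in probability.

The discrete Kalman recursion is a consistent one-step scheme for the Kalman–Bucy equations. Its covariance and its deterministic weights therefore converge uniformly on $[0,t]$, and $m_t^\tau\to m_t$ in mean square. The right side of (21) tends to that of (20). The left side equals
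$$\mathrm{KL}\Big(\mathrm{Law}(Z_t-m_t^\tau,\mathsf Y^\tau)\ \Big\|\ \mathcal N(0,S_t^\tau)\otimes\mathrm{Law}(\mathsf Y^\tau)\Big).$$
Joint weak lower semicontinuity of relative entropy proves (20).

Detectability makes $S_t$ bounded, so $\kappa_*>0$. The final claim follows from the Gaussian inequality $|\int z\,d\pi-m|^2_{S^{-1}}\le2\,\mathrm{KL}(\pi\|\mathcal N(m,S))$. ∎

For the errors in Theorem 3, the KBK estimate is thus within $O(\varepsilon)$ of the conditional mean in root mean square. It is the Mortensen estimate that moves away.

## IV. Path-Integral Eigenfunctions at a Saddle

Rough projection errors can arise even when $f$ and $h$ are analytic. Consider
$$\dot x=\Lambda x+F(x),\qquad h(x)=Cx,$$
where $\Lambda$ is a hyperbolic saddle. Let $F$ be smooth, bounded and globally Lipschitz, with $F(x)=O(|x|^2)$ at the origin. Let $\Pi_u,\Pi_s$ be the unstable and stable projections.

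The saddle formulas of [1, Sec. IV-A], which build on [14], can be written as
$$\Phi(x)=x+\int_{\mathbb R}\mathsf G(t)F(s_t(x))\,dt,\qquad\mathsf G(t)=\begin{cases}e^{-\Lambda t}\Pi_u,&t>0,\\-e^{-\Lambda t}\Pi_s,&t<0.\end{cases}\tag{22}$$
They define continuous eigenfunctions, which need not be differentiable. The cost (1) remains meaningful in these coordinates.

Within each of the stable and unstable spectra, divide the largest value of $|\mathrm{Re}\,\lambda|$ by the smallest. Call the larger of the two ratios the *spread* $\varrho$.

**Theorem 5.** *Use the coordinates (22).*

*(i) If $\varrho<2$ and $\operatorname{Lip}F$ is sufficiently small, depending only on $\Lambda$, then $\Phi$ is a homeomorphism and Theorem 1(i) applies.*

*(ii) For every $\varrho>2$, there are analytic systems on $\mathbb R^3$ with spread $\varrho$, and with $F$ arbitrarily small in $C^1$, for which $\Phi$ is a homeomorphism and $\min V_N\to-\infty$ almost surely.*

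*Proof.* Part (i) uses the classical Hölder estimate for the Hartman–Grobman conjugacy [15], whose proof we include. Choose $\alpha\in(\frac12,1/\varrho)$. Then
$$\beta:=\int_{\mathbb R}|\mathsf G(t)|\,\big(1+|e^{\Lambda t}|^\alpha\big)\,dt<\infty .$$
Assume $\beta\operatorname{Lip}F\le\frac12$. By contraction, the equation
$$\Theta(z)=-\int_{\mathbb R}\mathsf G(t)\,F\big(e^{\Lambda t}z+\Theta(e^{\Lambda t}z)\big)\,dt$$
has a unique bounded continuous solution. Along the iteration from zero, the Hölder seminorms satisfy $[\Theta_{j+1}]_\alpha\le\beta[F]_\alpha+\frac12[\Theta_j]_\alpha$. Hence $[\Theta]_\alpha\le2\beta[F]_\alpha$.

The curve $e^{\Lambda t}z+\Theta(e^{\Lambda t}z)$ solves the nonlinear system, so $\Phi(z+\Theta(z))=z$. If $\Phi(x)=\Phi(x')$, then (22) shows that $\sup_t|s_t(x)-s_t(x')|$ is finite and at most half of itself. Thus $\Phi$ is injective, and $\Phi^{-1}=\mathrm{id}+\Theta$. The error $\Delta=C\Theta$ is bounded and $\alpha$-Hölder with $\alpha>\frac12$, so it belongs to a class with $\Gamma<\infty$.

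For (ii), take
$$\dot x_1=x_1+\varepsilon\frac{x_2^2}{1+x_2^2},\qquad\dot x_2=\varrho x_2,\qquad\dot x_3=-x_3,\qquad h(x)=x_1 .$$
Formula (22) gives $\Phi(x)=(x_1+\varepsilon\psi(x_2),x_2,x_3)$ and $\Delta(z)=-\varepsilon\psi(z_2)$, where
$$\psi(u)=\int_0^\infty e^{-t}\frac{e^{2\varrho t}u^2}{1+e^{2\varrho t}u^2}\,dt .$$
We have $0\le\psi\le1$ and $\psi(0)=0$. Also $\psi(u)\ge\frac12|u|^{1/\varrho}$ for $|u|\le1$.

Divide $[0,1]$ into $\nu$ equal blocks, and let $\xi_i$ be the tent function with slopes $\pm1$ on block $i$. The variables $G_i=-\varepsilon\int\psi(\xi_i)\,dW$ are independent, identically distributed centered Gaussians with variance at least $c\varepsilon^2\nu^{-1-2/\varrho}$.

The path $\zeta=e_2\sum_{i:G_i>0}\xi_i$ has $\|\zeta\|_H\le2$, and (G1) gives $\lim_NX_N(\zeta)=\sum_iG_i^+$. By the law of large numbers, this sum is at least $c\varepsilon\nu^{1/2-1/\varrho}$ with probability tending to one. The other terms in (5) are bounded uniformly in $N$ and $\nu$. Letting $\nu\to\infty$ proves the claim. ∎

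**Remark 4.** Part (ii) concerns the coordinates produced by (22), and other choices of eigenfunctions give other costs. We do not treat the borderline $\varrho=2$.

## V. Examples

### A. Example 1: Hölder and Lipschitz Errors

Let $\omega(r)=\min(\beta r^\alpha,\delta)$ with $\frac12<\alpha\le1$. Direct integration gives
$$\Gamma=\frac{3\alpha}{2\alpha-1}\,\beta^{2/(3\alpha)}\,\delta^{(4\alpha-2)/(3\alpha)} .$$
Fix $\beta>0$, taking it sufficiently large if $\alpha=1$. Theorems 1 and 2 give
$$\sup_{\Delta\in\mathcal H_\omega}E\,|\min V-\min V^\Phi|\asymp\delta^{(4\alpha-2)/(3\alpha)}\qquad(\delta\to0).$$
For Lipschitz errors the worst-case order is $\delta^{2/3}$, compared with $O(\delta)$ for a fixed square-integrable record.

### B. Example 2: The Critical Exponent

Suppose $\omega(r)=\sqrt r\,(\log\frac1r)^{-\gamma}$ near zero. Then $\Gamma<\infty$ exactly when $\gamma>\frac34$. In particular, Hölder continuity of order $\frac12$ does not prevent capture.

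### C. Example 3: A Constant Error

Take $n=p=1$, $\Lambda=0$, $C=R=\Sigma=1$ and $\Delta\equiv\delta$. Then $S_t=\kappa_t=1$, and
$$\pi_t=\mathcal N\big(m_t-\delta(1-e^{-t}),\,1\big).$$
Both sides of (20) tend to $\delta^2/2$, so the constant in Theorem 4 cannot be improved.

## VI. Conclusion

Under white measurement noise, a uniformly small projection error does not ensure that the KBK filter approximates the Mortensen estimator. Over classes defined by a concave modulus, the deciding quantity is $\Gamma=\int_0^\infty\omega(r)^{4/3}r^{-5/3}dr$. It determines whether the white-noise problem is always finite, and it gives the worst-case cost error when it dominates $\delta^{2/3}$. The approximation of the posterior is controlled by the mean square of the error alone.

We have not shown that the rate for the state estimate in (8) is optimal. That question remains open here, as do a time-uniform version of Theorem 1 and the threshold for degenerate process noise.
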